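# WHEN A BETTER POLICY MUST STOP FITTING: WORST-CASE LIMITS OF RETRAINING ON PERSISTENT GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A classifier that is repeatedly refitted on the same labelled nodes gradually reveals to its environment which nodes they are. We determine the worst-case cost of this leakage. The learner samples $m$ nodes once and chooses among at most $2^d$ models under a bounded loss. The environment is not told the sample, and it depends on the learner only through the last $\tau$ deployed models.

*(i)* Suppose that $d$ is fixed, $m\log m\ll\tau\ll m^2$, responses are local, and labelled nodes are sparse. Among policies that nearly minimize a fixed weighted training loss in every round, the minimax long-run excess loss is asymptotically a graph invariant. It is the expected fraction of nodes whose rooted neighborhood type is absent from the sample. *(ii)* A policy that occasionally pauses refitting avoids this cost on every graph. At fixed accuracy, it fails in an $O(\tau d^2/m^2)$ fraction of rounds. This is optimal among all policies, up to a constant, once $\tau\gtrsim(m/d)\log(2m/d)$. *(iii)* For fixed $d$ and $\tau\le m^2$, the minimax long-run excess loss is $m^{-1/2}+(\tau/m^2)^{1/3}$ up to logarithmic factors.

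In the memory range of (i), if almost all nodes have unseen types, there is a single environment in which always refitting has loss near $1$, never refitting has loss $1/2$, and alternating between the two has loss near $0$.

## 1 INTRODUCTION

Consider a platform that observes outcomes for a fixed panel of users. It refits a classifier on the panel every day and deploys the result to its whole network. The panel was drawn at random, and nobody is told who belongs to it. Each classifier nevertheless agrees slightly more often with panel members than with other users. If users react to their history of predictions, the panel can stop representing the network.

**Retraining on a fixed set of nodes.** Anonymous (2026) formulates retraining on one persistent graph with a fixed training subset and asks when refitting beats keeping the initial classifier. That paper splits the difference into a fitting contribution and an induced-state contribution, and shows experimentally that the second can offset the first. Its transfer theorem takes a fitting advantage as an input. We ask whether such an advantage can be sustained at all: *for which graphs, and under which update policies, can one labelled sample support retraining indefinitely?*

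One might expect an environment that forgets every deployment after $\tau$ rounds to be no harder than an interaction of length $\tau$. Adaptive data analysis would then permit $\tau$ of order $m^2$. This expectation is false, because a learner that always refits stores information for its environment. The environment writes what it has learned into the labels, the learner copies it into the next model, and the environment reads it back. What can be stored about the sample depends on which nodes the graph makes distinguishable. The learner can erase the record by ignoring its labels for $\tau$ rounds.

**Contributions.** All results concern finite model classes, bounded losses and worst-case environments.

**(I) The exact cost of never pausing.** For local responses on sparsely labelled graphs, with fixed $d$ and $m\log m\ll\tau\ll m^2$, this cost is the missing mass of neighborhood types (Theorem 1). It is zero on a cycle and tends to one on a cycle with randomly attached leaves, at logarithmic response radius.

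**(II) An optimal pausing policy.** At fixed accuracy, the optimal fraction of inaccurate rounds is $\Theta(\min\{1,\tau d^2/m^2\})$ whenever $\tau\gtrsim(m/d)\log(2m/d)$ (Theorem 2). The two bounds match without logarithmic factors. For a fixed class size, we also find the optimal mean excess loss up to logarithms (Theorem 3).

**(III) A separation in deployment loss.** There are environments in which both refitting and keeping the initial classifier fail, while paused refitting is almost perfect (Corollary 1).

## 2 FINITE-MEMORY FEEDBACK: FRAMEWORK AND INSTANCES

Fix a graph on a set $V$ of $n$ nodes, possibly with immutable node features. Fix a class $\Theta$ of at most $2^d$ models, where $d\ge1$ is an integer. For example, $\Theta$ may consist of the GNNs of one architecture whose weights occupy $d$ bits.

The labelled sample $L=(i_1,\dots,i_m)$ consists of independent uniform draws from $V$ and is never redrawn. We assume $m\ge d$ and write $\mu=m/d$. The letters $c$ and $C$ denote positive absolute constants, and $x\ll y$ means $x/y\to0$.

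Let $\ell_t(\theta,i)\in[0,1]$ be the loss of model $\theta$ at node $i$ in the graph state of round $t$. An environment has **memory $\tau\ge1$** if

$$\ell_t(\theta,i)=\Phi_t(\theta,i;\ \omega,\ \theta_{t-\tau},\dots,\theta_{t-1}).\tag{1}$$

The maps $\Phi_t$ are arbitrary. The seed $\omega$ contains all of the environment's randomness and is independent of $L$ and of the learner's coins. We fix a reference model $\theta^\circ$ independent of $L$, such as an initial classifier fitted on other labels, and set $\theta_t=\theta^\circ$ for $t\le0$.

A **policy** knows the graph and $\tau$. In round $t$ it observes $\ell_t(\cdot,i_j)$ for $j\le m$ and then deploys $\theta_t$. It may randomize and use its whole history. Define

$$R_t(\theta)=\frac1n\sum_{i\in V}\ell_t(\theta,i),\qquad \Delta_t=R_t(\theta_t)-\min_\theta R_t(\theta).$$

The risk $R_t$ is within $m/n$ of the held-out risk. We evaluate a policy $\pi$ on its own trajectory through three long-run averages $\limsup_T T^{-1}\sum_{t\le T}$:

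- the **policy loss** $J(\pi)$ averages $\mathbb E R_t(\theta_t)$;
- the **mean gap** $\bar\Delta(\pi)$ averages $\mathbb E\Delta_t$;
- the **failure rate** $F_\alpha(\pi)$ averages $\Pr(\Delta_t>\alpha)$.

The gap $\Delta_t$ is an upper bound on the fitting contribution of Anonymous (2026), whichever model in $\Theta$ serves as the comparator. All our lower bounds also hold for the $\liminf$.

### 2.1 LOCAL ENVIRONMENTS

Fix a radius $r$. The **type** of a node is the isomorphism class of its rooted $r$-ball, including immutable features. Let $\nu(x)$ be the fraction of nodes of type $x$. Let $b$ be the largest number of nodes in a $2r$-ball. The **missing mass** is

$$\kappa=\sum_x\nu(x)\,(1-\nu(x))^m.\tag{2}$$

It is the probability that a fresh random node has a type absent from the sample.

An environment of memory $\tau$ is **local** if it has the following form. Its seed consists of common randomness and, independently, private innovations that are i.i.d. across nodes and rounds. The loss $\ell_t(\theta,i)$ is a function, the same for all nodes, of three inputs:

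1. the round $t$, the model $\theta$ and the common randomness;
2. the last $\tau$ deployed models;
3. the isomorphism class of the rooted $r$-ball of $i$, marked with its features and its innovations from rounds $t-\tau,\dots,t$.

Thus nodes react to published models, common shocks and their surroundings. They have no names beyond what the graph and its features give them.

### 2.2 REFITTING POLICIES

A policy is **$\gamma$-refitting** if it chooses a probability vector $w$ before round 1, possibly using the graph and $L$, and in every round satisfies

$$\sum_jw_j\ell_t(\theta_t,i_j)\le\min_\theta\sum_jw_j\ell_t(\theta,i_j)+\gamma.\tag{3}$$

This class includes exact refitting, fixed importance weighting, and any noise or regularization that costs at most $\gamma$ in training loss.

Our policies use the following **soft fit**. Given training losses $\rho\in\mathbb R^\Theta$, draw a model from

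$$Q_\rho(\theta)\propto u_\theta^{2d},\qquad u_\theta=\Big(1-\frac{\rho_\theta-\min\rho}{\gamma}\Big)_+.\tag{4}$$

The draw is always within $\gamma$ of the smallest training loss.

## 3 ANALYSIS

We start with short memory, where a known argument applies. We then determine the cost of never pausing, show that pausing is optimal, and compare policy losses.

### 3.1 SHORT MEMORY

Given the seed, round $t$ has at most $2^{d\tau}$ possible loss tables. Hoeffding's inequality and a union bound show that exact refitting satisfies

$$\Pr(\Delta_t>\alpha)\le2^{d(\tau+1)+1}e^{-\alpha^2m/2}.\tag{5}$$

This is the compression argument of Zrnic & Hardt (2019). It makes failures exponentially rare when $\tau\le c\alpha^2\mu$.

### 3.2 THE GRAPH DETERMINES THE COST OF NEVER PAUSING

**Theorem 1 (Missing-mass law).** *Fix any graph, any radius $r$ and $0<\gamma\le1/16$.*

*(a) There is a $\gamma$-refitting policy such that, in every local environment of memory $\tau$ and in every round,*

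$$\mathbb E\Delta_t\le\kappa+3\gamma+\frac{144\,d\sqrt{\tau+1}}{\gamma^2m}+2\sqrt{\frac{bd(\tau+1)}n}+\frac{bm^2}n.$$

*(b) Suppose $\tau\ge Cm\gamma^{-2}\log(m/\gamma)$. Take $\Theta=\{-1,1\}$, labels $y\in[-1,1]$ and loss $|\theta-y|/2$. There is a local environment of memory $\tau$ in which every $\gamma$-refitting policy has*

$$\bar\Delta(\pi)\ge\kappa-13\gamma,\qquad J(\pi)\ge\frac{1+\kappa}2-8\gamma.$$

*In the same environment, every policy that keeps its first model has $J=1/2$.*

The proof is in Appendix C.

**Implications.** *(i)* Fix $d$, and let $m\to\infty$ with $m\log m\ll\tau\ll m^2$ and $n\gg bm^2$. If $\gamma\to0$ slowly enough, the minimax mean gap of $\gamma$-refitting policies over local environments is

$$\kappa+o(1).$$

Uninterrupted refitting can therefore be made consistent if and only if $\kappa\to0$.

*(ii)* A vertex-transitive graph without node features has $\kappa=0$.

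*(iii)* Graph structure alone can give $\kappa\to1$. Attach a leaf to each vertex of a cycle independently with probability $1/2$, and take $r=\lceil\log_2m\rceil$. Two nodes with disjoint balls share a type only if their patterns of $2r-O(1)$ independent bits agree up to reflection. Hence $\mathbb E\sum_x\nu(x)^2=O(4^{-r}+r/n)$. Since $\kappa\ge1-m\sum_x\nu(x)^2$, we get $\kappa\to1$ in probability.

*(iv)* If all nodes have distinct immutable features, then $\kappa\ge1-m/n$.

### 3.3 PAUSED REFITTING IS OPTIMAL

Fix $\alpha\in(0,1)$ and put $\gamma=\alpha/8$. Let $k$ be the largest power of $4$ with $k\le c_0\alpha^4\mu^2$, where $c_0$ is a small absolute constant. We assume $k>\tau$, since otherwise the guarantee below is trivial.

Reserve $\lfloor m/2\rfloor$ draws for validation. Divide the others into disjoint parts $S_1,S_2,\dots$ of sizes $s_j=\lfloor m2^{-j-1}\rfloor$. Put $k_j=4^{1-j}k$.

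**Paused refitting** divides time into blocks of $k$ rounds and runs a level-1 session on each block. A *level-$j$ session* on an interval $I$ of length at most $k_j$ works as follows.

1. **Pause.** Deploy $\theta^\circ$ in the first $\tau$ rounds of $I$, or throughout $I$ if it is shorter.
2. **Refit.** In each later round, propose a model by the soft fit on $S_j$. Draw a threshold uniformly from $[4\gamma,6\gamma]$. Deploy the proposal if its validation loss exceeds the smallest validation loss by at most this threshold.
3. **Restart.** At the first rejection, end the session. Split the rest of $I$, including the current round, into at most four intervals of length at most $k_{j+1}$. Run a level-$(j+1)$ session on each.

**Theorem 2 (Optimal failure rate).**

*(a) In every environment of memory $\tau$, on every graph, paused refitting has at most $2\tau$ rounds with $\Delta_t>\alpha$ per block in expectation. Hence*

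$$F_\alpha\le\frac{C\tau}{\alpha^4\mu^2}.$$

*(b) Suppose $\tau\ge C\mu\log(2\mu)$. There is a binary node-classification environment of memory $\tau$, with $2^d$ models and zero–one loss, in which every policy satisfies*

$$F_\alpha(\pi)\ge c\min\{1,\tau/\mu^2\}\qquad\text{for all }\alpha\le1/16.$$

The proof is in Appendix D.

**Implications.** *(i)* The upper bound needs no locality, convexity or limit on feedback strength. *(ii)* At fixed accuracy, the optimal failure rate jumps from exponentially small in (5) to at least $c/\mu$ while $\tau$ grows by only a logarithmic factor. It then rises linearly in $\tau$ until $\tau$ is of order $\mu^2$. *(iii)* Part (b) covers gradient updates, replay, model averaging and privacy mechanisms. None improves the worst-case order achieved by pausing for $\tau$ rounds in every $\Theta(\mu^2)$.

### 3.4 COMPARING POLICY LOSSES

**Corollary 1 (Always, never and sometimes refitting).** *Let $m\to\infty$ with $m\log m\ll\tau\ll m^2$, on any sequence of graphs with $\kappa\to1$. There are $\gamma\to0$ and local environments of memory $\tau$ in which*

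$$\inf_{\gamma\text{-refitting }\pi}J(\pi)\to1,\qquad J(\mathrm{fixed})=\tfrac12,\qquad J(\mathrm{paused})=O(\tau/m^2).$$

*Here paused refitting uses $\alpha=1/16$.*

Each policy is evaluated on its own trajectory, so these losses include the induced-state contribution. Appendix C.3 contains the proof.

### 3.5 MEAN GAP AND GRADUAL FORGETTING

**Theorem 3 (Optimal mean gap).** *Let $1\le\tau\le\mu^2$.*

*(a) Some environment of memory $\tau$ with $2^d$ models forces every policy to have*

$$\bar\Delta(\pi)\ge\frac{c}{\sqrt{\log(2\mu)}}\Big(\mu^{-1/2}+(\tau/\mu^2)^{1/3}\Big).$$

*(b) For fixed $d$, some policy achieves $\bar\Delta\le\big(m^{-1/2}+(\tau/m^2)^{1/3}\big)\operatorname{polylog}(m)$ in every environment of memory $\tau$.*

Appendix E proves both parts. Part (b) combines pauses with the mechanism of Gribelyuk et al. (2026).

Paused refitting does not need exact forgetting. Call an environment $\ell$ **$\delta$-close to memory $\tau$** if some memory-$\tau$ environment $\tilde\ell$ with the same seed satisfies

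$$\mathbb E\big[\max_\theta|\ell_t(\theta,i)-\tilde\ell_t(\theta,i)|\ \big|\ L\big]\le\delta$$

for all $t$ and $i$, along the trajectory of every policy in $\ell$.

**Proposition 1 (Gradual forgetting).** *If the environment is $m^{-6}$-close to memory $\tau$, paused refitting has $F_{2\alpha}\le C\tau/(\alpha^4\mu^2)$.*

Appendix F proves this. It also checks the hypothesis for the synthetic dynamics of Anonymous (2026) when these contract under a given sequence of models.

## 4 RELATED WORK

**Performative prediction.** Perdomo et al. (2020) and Brown et al. (2022) study convergence of retraining under sensitivity assumptions, using population distributions or fresh samples. Farina & Perdomo (2026) obtain guarantees for online algorithms against the best fixed model, with data drawn from the current distribution. Rodemann et al. (2026) treat a sample drawn once and prove generalization bounds under Wasserstein sensitivity. They describe a worst case in which the sample confirms predictions while the population contradicts them. Theorem 1 shows how such a split can arise when the environment is never told the sample, and identifies the graphs that permit it. The persistent-graph setting and the comparison with a fixed classifier come from Anonymous (2026).

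**Adaptive data analysis.** A sample of size $m$ supports about $m^2$ adaptive statistical queries at constant accuracy (Dwork et al., 2015; Bassily et al., 2016). No more are possible in general (Hardt & Ullman, 2014; Steinke & Ullman, 2015). Gribelyuk et al. (2026) determine the dependence on accuracy. These guarantees become vacuous over an unbounded horizon.

The closest work is Zrnic & Hardt (2019), who study analysts that forget. They obtain sample bounds linear in the memory length. They also explain why privacy composition does not yield the usual square-root improvement, and leave open whether another method could. For model selection from observed losses, Theorem 2 shows that the improvement is unattainable in every round but attainable in most rounds, and it gives the optimal exceptional fraction.

**Borrowed techniques.** Our probes adapt interactive fingerprinting codes (Tardos, 2008; Steinke & Ullman, 2015). Lemma 2 uses the standard fingerprinting identity (see Bun et al., 2017). The swap and first-bad-round arguments follow Bassily et al. (2016). Smooth selection rules with worst-case accuracy were studied by Epasto et al. (2020), and checking proposals on held-out data by Rogers et al. (2020). Pauses resemble washout periods in crossover trials and batching against memory-bounded adversaries (Arora et al., 2012). Missing mass goes back to Good (1953).

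## 5 CONCLUSION

A forgetful environment can use a refitting learner to remember the training sample. Under the conditions of Theorem 1, the resulting worst-case excess loss is the mass of nodes whose neighborhood types are unseen. Pausing erases the record, and Theorem 2 gives the optimal amount of pausing.

**Recommended practice.** When labels come from a fixed panel and responses have long memory, a comparison of update policies should include one that pauses. The quantity $\kappa$ can be computed from the graph before deployment.

**Limitations.** The lower bounds use adversarial, time-dependent environments. They do not show that the effect occurs in a particular application or in the experiments of Anonymous (2026). Theorem 1(a) is informative only when labelled nodes are sparse. The optimal failure rate remains open for $\tau$ between orders $\mu$ and $\mu\log\mu$, and Theorem 3 is tight only for a fixed class size. Our general upper bounds control the gap on induced states, not the quality of those states. The paused policy needs an upper bound on $\tau$, and the soft fit enumerates $\Theta$.

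## A STABILITY OF THE SOFT FIT

**Lemma 1.** *Let $X_1,\dots,X_s$ be independent and let $w$ be a fixed probability vector. Generate $Y=(\theta_1,\dots,\theta_k)$ by applying (4) in round $t$ to*

$$\rho_\theta=\sum_jw_j\,g_{t,j}(\theta,\theta_{<t},X_j),$$

*where the $g_{t,j}$ are fixed functions with values in $[0,1]$. Let $X_j'$ be an independent copy of $X_j$. Every function $f$ with values in $[-1,1]$ satisfies*

$$|\mathbb Ef(Y,X_j')-\mathbb Ef(Y,X_j)|\le24\,d\,w_j\sqrt k/\gamma.$$

*Proof.* **Step 1: Bound one round.** Suppose $\|\rho-\rho'\|_\infty\le w_j$. Then $\|u-u'\|_\infty\le2w_j/\gamma$. Put $v=u^d$ coordinatewise, so that $\sqrt{Q_\rho}=v/\|v\|_2$. Some coordinate of $u$ equals $1$, so Hölder's inequality gives

$$\sum_\theta u_\theta^{2d-2}\le|\Theta|^{1/d}\Big(\sum_\theta u_\theta^{2d}\Big)^{1-1/d}\le2\|v\|_2^2.$$

By the mean value theorem,

$$\|v-v'\|_2\le\frac{2dw_j}\gamma\,\sqrt2\,(\|v\|_2+\|v'\|_2).$$

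The normalized vectors are within $2\|v-v'\|_2/\max\{\|v\|_2,\|v'\|_2\}$ of each other. Therefore $\|\sqrt{Q_\rho}-\sqrt{Q_{\rho'}}\|_2\le\eta:=12dw_j/\gamma$. We may assume $\eta\le1$, since the lemma is otherwise trivial.

**Step 2: Compose the rounds.** Fix two inputs that differ only in coordinate $j$. After any common history, their next-round laws have affinity $\sum_\theta\sqrt{Q_\rho(\theta)Q_{\rho'}(\theta)}\ge1-\eta^2/2$. Summing out rounds from last to first shows that the two laws of $Y$ have affinity $A\ge(1-\eta^2/2)^k\ge1-k\eta^2/2$. Their total variation distance is at most $\sqrt{2(1-A)}\le\eta\sqrt k$.

**Step 3: Swap the copies.** Let $Y'$ be generated with $X_j'$ in place of $X_j$. Then $\mathbb Ef(Y,X_j')=\mathbb Ef(Y',X_j)$. Condition on all inputs and apply Step 2. The last expectation is then within $2\eta\sqrt k$ of $\mathbb Ef(Y,X_j)$. □

## B PROBING THE LABELLED SAMPLE

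Both lower bounds use *players*, which will be nodes or groups of nodes. A player is *observed* if it contains a labelled node. Each player has an integer score $z\in[-B,B]$, initially zero. It is *live* while $|z|<B$ and *muted* afterwards.

A **probe** draws $p$ uniformly from $[-1,1]$. Each live player then draws independent signs $y,y'$ of mean $p$ and takes the label $y$. The policy outputs a sign $\theta$, which depends on these draws only through the labels of observed live players. Each live score increases by $\theta(y-y')/2\in\{-1,0,1\}$.

**Lemma 2.** *(i) Given $L$ and the past, a probe increases the total score of observed players by $\mathbb E[p\theta]$ in expectation. (ii) Given $L$, an unobserved player is muted within $k$ probes with probability at most $k/B^2$.*

*Proof.* For (i), let $g(p)=\mathbb E[\theta\mid p]$, which is a polynomial. A sign of mean $p$ has mass function $(1+py)/2$. Its logarithmic derivative in $p$ is $(y-p)/(1-p^2)$. Summing over observed live players gives

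$$\mathbb E\Big[\theta\sum(y-y')\,\Big|\,p\Big]=\mathbb E\Big[\theta\sum(y-p)\,\Big|\,p\Big]=(1-p^2)g'(p).$$

Integrating by parts, the expected increase is

$$\frac14\int_{-1}^1(1-p^2)g'(p)\,dp=\frac12\int_{-1}^1p\,g(p)\,dp=\mathbb E[p\theta].$$

For (ii), an unobserved player's pair $(y,y')$ is independent of $\theta$ given $p$. Its score is therefore a martingale with increments of size at most $1$. After $k$ probes $\mathbb Ez^2\le k$, and Markov's inequality applies. □

## C PROOFS FOR THE MISSING-MASS LAW

### C.1 PROOF OF THEOREM 1(a)

**Step 1: Choose the weights.** Let $x_j$ be the type of $i_j$ and let $N(x)$ count the draws of type $x$. Let $\hat\kappa$ be the total mass of unsampled types, so that $\mathbb E\hat\kappa=\kappa$. Set

$$v_j=\frac{\nu(x_j)}{N(x_j)}+\frac\gamma m,\qquad Z=\sum_jv_j=1-\hat\kappa+\gamma\in[\gamma,2],\qquad w_j=v_j/Z.$$

The policy applies the soft fit with weights $w$ in every round, so it is $\gamma$-refitting. Since $N(x)$ is binomial,

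$$\mathbb E\,\frac{\mathbf 1\{N(x)>0\}}{N(x)}\le\mathbb E\,\frac2{N(x)+1}\le\frac2{m\nu(x)}.$$

It follows that $\mathbb E\sum_jv_j^2\le4/m+2\gamma^2/m\le6/m$.

**Step 2: Replace node averages by type averages.** Fix $t$ and condition on the common randomness. For a fixed window $H\in\Theta^\tau$, let $\bar\ell_H(\theta,x)$ be the round-$t$ loss of a node of type $x$, averaged over innovations. Locality makes this well defined. Put $\bar R_H(\theta)=\sum_x\nu(x)\bar\ell_H(\theta,x)$. Let $R_H(\theta)$ be the realized node average for that window.

Following Janson (2004), color the nodes with $b$ colors so that nodes of one color have disjoint $r$-balls. Losses within a color are independent. By Hoeffding's lemma and Hölder's inequality, $R_H(\theta)-\bar R_H(\theta)$ is sub-Gaussian with parameter at most $\frac12\sqrt{b/n}$. There are at most $2^{d(\tau+1)}$ pairs $(H,\theta)$, so

$$\mathbb E\max_{H,\theta}|R_H(\theta)-\bar R_H(\theta)|\le\sqrt{bd(\tau+1)/n}.\tag{6}$$

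**Step 3: Apply stability within the window.** The sampled $r$-balls are disjoint except with probability at most $bm^2/n$. Condition on such a sample, and on all innovations and models before round $t-\tau$.

Let $X_j$ collect the innovations in the ball of $i_j$ during rounds $t-\tau,\dots,t$. These variables remain independent, with their original laws. The transcript $Y=(\theta_{t-\tau},\dots,\theta_t)$ has the form of Lemma 1 with at most $\tau+1$ rounds.

Let $H$ be the first $\tau$ entries of $Y$, and let $\theta^*$ minimize $\bar R_H$. Then $\ell_t(\theta_t,i_j)-\ell_t(\theta^*,i_j)$ is a function $f_j(Y,X_j)$. Averaging it over a fresh copy of $X_j$ gives $\bar f(x_j)$, where

$$\bar f(x)=\bar\ell_H(\theta_t,x)-\bar\ell_H(\theta^*,x).$$

The soft fit guarantees $\sum_jv_jf_j(Y,X_j)\le Z\gamma\le2\gamma$. Lemma 1 and the inequality $w_j\le v_j/\gamma$ now give

$$\mathbb E\sum_jv_j\bar f(x_j)\le2\gamma+\frac{24d\sqrt{\tau+1}}{\gamma^2}\sum_jv_j^2.$$

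**Step 4: Account for unseen types.** Since $|\bar f|\le1$,

$$\bar R_H(\theta_t)-\bar R_H(\theta^*)=\sum_x\nu(x)\bar f(x)\le\sum_jv_j\bar f(x_j)+\gamma+\hat\kappa.$$

Average over the sample, use Step 1, and bound the left side by $1$ when balls overlap. Adding twice (6) converts the result into the stated bound on $\mathbb E\Delta_t$. □

### C.2 PROOF OF THEOREM 1(b)

**Step 1: Group types into players.** Each type of mass above $\gamma/m$ is a player. Pack the other types greedily into players of mass at most $2\gamma/m$, all but one of which have mass above $\gamma/m$. There are $N\le m/\gamma+1$ players.

A packed player is unobserved with probability at least $1-2\gamma$. The expected mass of unobserved players is therefore at least $\kappa-2\gamma$. All nodes of a player will share one label.

**Step 2: Construct the environment.** Set

$$k=\lceil1296m^2/\gamma^3\rceil,\quad B=\lceil\sqrt{k/\gamma}\,\rceil,\quad h=2N\lceil\log_2(2B+1)\rceil,\quad D=\lfloor\tau/2\rfloor.$$

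The hypothesis on $\tau$ ensures $h\le\gamma D$. Divide time into frames, each with $D-h$ *work rounds* followed by $h$ *storage rounds*.

- The first $k$ work rounds of the whole process are probes. Muted players have label $0$.
- Every later work round draws a fresh fair sign $\xi$. Live players have label $\xi$, and muted players have label $-8\gamma\xi$.
- The storage rounds transmit the score vector in binary. Each bit is written as the pair $(+,-)$ or $(-,+)$. In each storage round, every node takes the next sign as its label.

The first frame starts with zero scores. Each later frame starts by decoding the scores from the *models deployed* in the preceding storage rounds. If these do not encode a score vector, all scores are set to zero.

Every label depends only on the node's type, common randomness and the last $D+h\le\tau$ models. The environment is thus local with memory $\tau$.

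The loss is $(1-\theta y)/2$. By (3), a $\gamma$-refitting policy must deploy the sign of the weighted training label mean whenever that mean exceeds $\gamma$ in magnitude. In particular, it copies every storage sign. The scores therefore pass unchanged from each frame to the next.

**Step 3: Mute almost all training weight.** Let $W$ be the training weight on live players, which is nonincreasing. Consider a probe that starts with $W>4\gamma$. Let $\bar y\in[-1,1]$ be the weighted mean of live labels, normalized by $W$.

If $\operatorname{sign}(p)\bar y\ge1/4$, the policy must output $\operatorname{sign}(p)$. Markov's inequality applied to $1-\operatorname{sign}(p)\bar y$ gives

$$\Pr(\theta\ne\operatorname{sign}p\mid p)\le\tfrac43(1-|p|).$$

Hence

$$\mathbb E[p\theta]\ge\tfrac12-\tfrac83\,\mathbb E\big[|p|(1-|p|)\big]=\tfrac1{18}.$$

Let $\sigma\le k$ be the number of probes that start with $W>4\gamma$. It is a stopping time. The total observed score never exceeds $mB$, so Lemma 2(i) gives $\mathbb E\sigma\le18mB$. After the last probe,

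$$\Pr(W>4\gamma)\le\Pr(\sigma=k)\le18mB/k\le\gamma.$$

Let $\lambda$ be the final fraction of nodes in live players. Step 1 and Lemma 2(ii) give $\mathbb E\lambda\ge\kappa-3\gamma$.

**Step 4: Evaluate later rounds.** Suppose $W\le4\gamma$. In a later work round, the weighted training label mean multiplied by $\xi$ is $W-8\gamma(1-W)\le-2\gamma$. The policy must deploy $-\xi$.

The population label mean multiplied by $\xi$ is at least $\lambda-8\gamma$. Thus $\Delta_t\ge\lambda-8\gamma$ and $R_t(\theta_t)\ge(1+\lambda-8\gamma)/2$. Allowing for the event $W>4\gamma$, we obtain

$$\mathbb E\Delta_t\ge\kappa-12\gamma,\qquad\mathbb ER_t(\theta_t)\ge\tfrac{1+\kappa}2-7\gamma.$$

These rounds have long-run frequency at least $1-\gamma$, which proves both lower bounds.

A model that is kept fixed has expected loss $1/2$ in later work rounds, by symmetry of $\xi$. It has average loss $1/2$ on every storage pair. □

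### C.3 PROOF OF COROLLARY 1

Let $\gamma\to0$ slowly enough for Theorem 1(b) to apply. Only the claim about paused refitting remains.

The first scheduled pause after the probes lasts $\tau\ge2D$ rounds, so it covers a complete storage segment. The deployed word is constant and hence invalid. All scores become zero.

While the scores are zero, all nodes have the same label in every round. The soft fit proposes that label, and validation accepts it. A later pause can leave a storage pair unchanged or make it constant, but it cannot reverse it. The scores therefore stay zero forever.

Losses then occur only in scheduled pauses, whose frequency is $O(\tau/m^2)$. □

## D PROOFS FOR THE OPTIMAL FAILURE RATE

### D.1 PROOF OF THEOREM 2(a)

Fix a block and condition on the seed. A level can make proposals only if $k_j>\tau$. At such a level $k_j\ge4$, so $m2^{-j-1}\ge m/(2\sqrt k)\ge1$. Hence $s_j\ge m2^{-j-2}$.

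**Step 1: Define virtual sessions.** For each such level $j$ and each round $a$ of the block, define a virtual session $(j,a)$ of length $k_j$ with its own coins. It starts in round $a$ and pauses for $\tau$ rounds. It then deploys every proposal from $S_j$ without validation.

By (1), its losses after the pause do not depend on anything deployed before round $a$. Its proposals and these losses are therefore functions of $S_j$ and its own coins alone. Let an actual level-$j$ session starting at $a$ use the same coins. The actual session then follows the virtual one for as long as it lasts.

**Step 2: Bound the probability of a bad session.** Call a virtual session *bad* if one of its proposals has gap above $2\gamma$. At the first such round $t$, let $\theta^*$ minimize $R_t$ and set

$$f(Y,i)=\ell_t(\theta_t,i)-\ell_t(\theta^*,i).$$

Set $f=0$ if there is no such round. Given the seed, $f$ is determined by the session's transcript $Y$ and the node $i$.

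The average of $f$ over $V$ is at least $2\gamma\mathbf 1_{\rm bad}$. Its average over $S_j$ is at most $\gamma\mathbf 1_{\rm bad}$. Lemma 1, applied to the draws in $S_j$ with uniform weights, gives

$$\Pr(\text{bad})\le\frac{24d\sqrt{k_j}}{\gamma^2s_j}\le\frac{192\sqrt k}{\gamma^2\mu}\le\frac1{16}$$

when $c_0$ is small.

**Step 3: Control validation.** Let $A$ be the event that validation losses are within $\gamma$ of the risks, for every model in every proposal round of every virtual session. There are at most $k^3$ such rounds, and their loss tables are independent of the validation draws.

Put $x=\alpha^2\mu$, so that $k\le x^2$ and $x\ge c_0^{-1/2}$. Hoeffding's inequality gives

$$k\Pr(A^c)\le2k^42^de^{-2\gamma^2\lfloor m/2\rfloor}\le2x^8(2e^{-x/96})^d\le\tfrac23$$

when $c_0$ is small.

On $A$, every accepted proposal has gap at most $8\gamma=\alpha$. Also, every proposal with gap at most $2\gamma$ is accepted. Hence, on $A$, failures occur only during pauses, and a session restarts only if its virtual session is bad.

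**Step 4: Count the pauses.** Let $N_j$ count the actual level-$j$ sessions all of whose ancestors have bad virtual sessions. On $A$, this count includes every level-$j$ session.

Which sessions are counted, and when they start, is determined by the validation draws and by the thresholds and virtual sessions of levels below $j$. These are independent of $S_j$ and of the level-$j$ coins. Each session has at most four children, so Step 2 gives $\mathbb EN_{j+1}\le\frac4{16}\mathbb EN_j$.

Since $N_1=1$, the expected number of failures in the block is at most

$$\tau\sum_j\mathbb EN_j+k\Pr(A^c)\le\tfrac43\tau+\tfrac23\le2\tau.$$

Finally, $k>c_0\alpha^4\mu^2/4$. □

### D.2 PROOF OF THEOREM 2(b)

We give the construction with a parameter $N$, which Appendix E also uses.

**Step 1: Specify nodes and models.** Take $d$ cells of $s=2\lceil5000\mu\rceil$ nodes each. A node's only feature is its cell, and the edges are arbitrary. Model $\theta\in\{-1,1\}^d$ predicts its $j$th coordinate on cell $j$.

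Each node is labelled with probability at most $\mu/s\le1/100$. Replacing every node by many identical copies would make $m/n$ arbitrarily small without affecting the argument.

Let $h=\lfloor\tau/3\rfloor\ge2$. Choose an even $N$ with

$$10^4\le N\le s,\qquad16N\ln h\le h.\tag{7}$$

In each cell, $N$ of the nodes are players. Put $\varphi=N/s$. Let $k$ be the least multiple of $h$ with $k\ge4N^2$, and let $B=\lceil10\sqrt k\rceil\le11\sqrt k$.

**Step 2: Protect the scores with a code.** We have $k\le5h^2$ and $2B+1\le51h\le h^2$. By (7), there are at most $h^{2dN}\le e^{hd/8}$ score vectors.

By Hoeffding's inequality, a Hamming ball of radius $hd/4$ occupies at most an $e^{-hd/8}$ fraction of $\{-1,1\}^{hd}$. A greedy choice therefore assigns the score vectors codewords at pairwise distance at least $hd/4$.

**Step 3: Construct the environment.** An episode consists of $k/h$ frames and starts with zero scores. Each frame has $h$ probe rounds followed by $h$ storage rounds.

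A probe round runs an independent probe in every cell. Muted players take independent fair signs as labels. Exactly half of the non-players in each cell have label $1$, and the others have label $-1$.

The storage rounds transmit the codeword of the current scores, $d$ signs per round. Each sign is the common label of one cell. The next frame of the episode starts from the score vector whose codeword is nearest to the deployed models.

Every label depends only on the seed and the last $3h\le\tau$ models.

**Step 4: Analyze an ideal episode.** Fix an episode. Consider an ideal version of it in which scores pass exactly between frames, whatever is deployed.

Fix a cell and let $\theta_t$ denote the prediction on it. Its expected number of observed players is at most $N/100$. Summing Lemma 2(i) over the $k$ probes gives

$$\sum_t\mathbb E[p_t\theta_t]\le BN/100\le0.055k.$$

By Lemma 2(ii), each player is muted with probability at most $1/100+k/B^2\le1/50$. Let $\bar y_t$ be the mean label of the cell's players. The muted set is independent of $p_t$, so

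$$\mathbb E|\bar y_t-p_t|\le\tfrac1{50}\mathbb E|p_t|+N^{-1/2}\le\tfrac1{50}.$$

The cell's gap is

$$\tfrac\varphi2\big(|\bar y_t|-\theta_t\bar y_t\big)\ge\tfrac\varphi2\big(|p_t|-p_t\theta_t-2|\bar y_t-p_t|\big).$$

Sum over probes and average over cells. The ideal episode satisfies

$$\mathbb E\sum_{\text{probes}}\Delta_t\ge\tfrac{\varphi k}2(0.5-0.055-0.04)\ge\varphi k/5.\tag{8}$$

Moreover, $\Delta_t\le\varphi$ in every probe round.

**Step 5: Charge for erasure.** Run the real and ideal episodes from the same history with the same randomness. Let $E$ be the event that, in some storage segment of the ideal episode, the deployed word differs from the codeword in at least $hd/8$ places. Put $q=\Pr(E)$.

The two runs agree through the end of the first such segment, and they agree throughout on $E^c$. In a storage round, the gap is the fraction of wrong coordinates. On $E$, the real run therefore accumulates gap at least $h/8$ within $h$ rounds. At least $h/16$ of those rounds have gap above $1/16$.

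By (8), the real episode has expected total gap at least

$$\max\{\varphi k(\tfrac15-q),\ qh/8\}\ge\min\{\varphi k/10,\ h/80\}.$$

Every episode has $2k$ rounds, and $k\le4N^2+h$. Thus

$$\bar\Delta(\pi)\ge c\min\{\varphi,\ h/N^2\}.\tag{9}$$

Now take $N=s$, which satisfies (7) under the hypothesis on $\tau$. By (8), the ideal episode has at least $k/5-k/16\ge k/8$ rounds with gap above $1/16$ in expectation. The real episode has at least

$$\max\{k(\tfrac18-q),\ qh/16\}\ge h/256$$

such rounds in expectation. Hence $F_\alpha\ge h/(512k)\ge c\min\{1,\tau/\mu^2\}$. □

## E PROOF OF THEOREM 3

**Part (a).** Suppose first that $\tau\ge C\sqrt\mu\,\log^{3/2}(2\mu)$. Take $N=2\lceil5000(\tau\mu)^{1/3}\rceil$ in Appendix D.2. This satisfies (7), where $N\le s$ follows from $\tau\le\mu^2$. Both $\varphi$ and $h/N^2$ are of order $(\tau/\mu^2)^{1/3}$. Equation (9) gives $\bar\Delta\ge c(\tau/\mu^2)^{1/3}$.

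For any $\tau$, we may instead give all nodes in the same cells fresh independent fair signs in every round. A cell's mean label satisfies $\mathbb E|\bar y|\ge(3s)^{-1/2}$, by comparison of its second and fourth moments. Only labelled nodes can correlate with the prediction, so $\mathbb E[\theta\bar y]\le\sqrt{s/100}/s$. Hence $\bar\Delta\ge c\mu^{-1/2}$.

When the first construction does not apply, $(\tau/\mu^2)^{1/3}\le C\mu^{-1/2}\sqrt{\log(2\mu)}$. Choosing the better available construction proves the claim.

**Part (b).** We use Theorem 1.2 of Gribelyuk et al. (2026), which states the following. For any distribution on a finite domain, a randomized mechanism answers $K$ adaptively chosen $[0,1]$-valued mean queries to accuracy $\beta$, simultaneously with probability at least $1-\delta$, from

$$(\sqrt K/\beta+\beta^{-2})\operatorname{polylog}\big(2K/(\beta\delta)\big)$$

independent samples.

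**Step 1: Restrict the mechanism to labelled nodes.** The mechanism receives whole queries, whereas a policy sees only their values on $L$. We bridge this with the one-time pads of Hardt & Ullman (2014).

Round losses to multiples of $1/m$ and identify their values with $\mathbb Z_{m+1}$. Give each node $K$ independent uniform pads in $\mathbb Z_{m+1}$. On the domain $V\times\mathbb Z_{m+1}^K$, use the uniform distribution over nodes paired with their own pads.

Query number $a$ is specified by a table listing each node's value plus its $a$th pad. The query evaluates a point by subtracting that point's $a$th pad from its node's entry. Its mean is the desired rounded risk.

Entries at unlabelled nodes are fresh uniform variables from the mechanism's point of view. The policy can generate them itself, along with the pads of labelled nodes. This leaves the joint law of the seed, the sample and the answers unchanged.

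**Step 2: Insert pauses.** Alternate pauses of $\tau$ rounds with runs of $k=\lceil(\tau m)^{2/3}\rceil$ rounds. In each run, start a new copy of the mechanism with $K=2^dk$ and $\delta=1/m$. In every round, query the risk of each model and deploy one with the smallest answer.

After a pause, the queries depend on $L$ only through the current copy's answers. The cited theorem therefore applies, with $\beta\le(\sqrt k/m+m^{-1/2})\operatorname{polylog}(m)$. The mean gap is at most $\tau/k+2\beta+O(1/m)$, which has the claimed order. □

## F GRADUAL FORGETTING

### F.1 PROOF OF PROPOSITION 1

Fix a block. Compare the true run with one that switches to $\tilde\ell$ at the start of the block. Appendix D.1 applies to the second run, because that proof does not use the history before the block.

Along the true run, let

$$D_t=\sum_{j\le m}\max_\theta|\ell_t(\theta,i_j)-\tilde\ell_t(\theta,i_j)|,$$

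so that $\mathbb ED_t\le m\delta$. While the runs agree, their training and validation averages differ by at most $D_t$.

Each round has at most one proposal and one test. By Step 1 of Lemma 1, the proposals can be coupled to differ with probability at most $12dD_t/\gamma$. With a shared uniform threshold, the tests differ with probability at most $D_t/\gamma$. The runs therefore separate within the block with probability at most $13kdm\delta/\gamma$.

By Markov's inequality, the gaps under $\ell_t$ and $\tilde\ell_t$ along the true run differ by more than $\alpha$ with probability at most $2\delta/\alpha$. Consequently,

$$F_{2\alpha}\le2\tau/k+106\,kdm\delta/\alpha.$$

We have $k\le m^2$, and $k\ge1$ implies $d/\alpha\le m$. With $\delta=m^{-6}$, the last term is at most $106/k$. □

### F.2 THE SYNTHETIC NODE PROCESS

The process of Anonymous (2026) moves each mutable feature at rate $a$ toward a target. That target is its initial value plus or minus $c_{\rm f}(2p_i-1)$, where $p_i$ is the predicted probability and $c_{\rm f}$ is the displacement parameter. Outcomes are resampled with probability $\varepsilon$. The resampling logit is $(I+2\mathbf N)x_{t+1}-\mathbf Nx_t$, where $\mathbf N$ averages over neighbors.

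Take a finite class whose logits are $\Lambda$-Lipschitz in the features in the maximum norm. Fix preprocessing independently of $L$, and rescale logistic loss to $[0,1]$. Assume $a,\varepsilon>0$ and $c_{\rm f}\Lambda<2$. Put

$$g=\min\{\varepsilon,\ a(1-c_{\rm f}\Lambda/2)\}.$$

Define $\tilde\ell_t$ by restarting from the initial state $\tau$ rounds earlier, with the same deployed models and outcome uniforms. In the first $\tau$ rounds, set $\tilde\ell_t=\ell_t$.

After $j$ steps, the features differ by at most $c_{\rm f}(1-g)^j$. The next resampling probabilities differ by at most the same amount, since the sigmoid is $1/4$-Lipschitz. The probability $e_j$ that a given node's outcomes differ thus obeys

$$e_{j+1}\le(1-g)e_j+c_{\rm f}(1-g)^j.$$

Hence $e_\tau\le(1+c_{\rm f}\tau)(1-g)^{\tau-1}$. The loss is Lipschitz in the features. The process is therefore $m^{-6}$-close to memory $\tau=O(g^{-1}\log(2m/g))$, with a constant depending on $c_{\rm f}$. This condition involves neither the fitting rule nor its sensitivity.
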